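# Learning under Unknown Label Corruption via Surrogate Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning under unknown label corruption are usually proved in two steps. One shows that the corrupted *population* determines the quantity of interest, and then designs a finite-sample estimator for the particular assumption used. The second step can fail, since identifiable noise rates need not be estimable at any rate. This paper solves the second step in general, with three conclusions. First, a corrupted binary sample can be turned into a *surrogate population*. This is an explicit distribution that is exactly the corruption, by the true unknown noise rates, of a distribution matching the clean one on any prescribed statistics. Up to a logarithm, it needs no more samples than if the rates were known. Second, for any number of classes, a property can be decided from corrupted samples *if and only if* it is identifiable under a condition that clean samples can check. Third, surrogate populations exist at polynomial cost for multiclass and instance-dependent noise. None of the bounds depends on the instance space.

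## 1. Learning when the corruption is unknown

Menon et al. (2015) asked which performance measures can be optimised on a clean distribution $D$ using samples from a corrupted distribution $D_{\mathrm{corr}}$. They showed that balanced error and AUC can be optimised by ignoring the corruption. For other measures they proposed a plug-in method: fit the corrupted class-probability function, and read the noise rates off its range. This method rests on an identity between population quantities. Under their assumption alone, no estimator of the noise rates has a uniform rate of convergence (Blanchard et al., 2010).

Later work has closed such gaps one assumption at a time. Examples include anchor sets in a VC class (Scott, 2015), kernel separability (Ramaswamy et al., 2016), and smoothness (Reeve & Kabán, 2019). Each assumption has its own estimator and analysis. Two general questions remain. When does an identification argument yield a finite-sample guarantee? And what does ignorance of the corruption cost, beyond the loss of identifiability?

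We answer both by showing that the plug-in method works with a suitable class-probability estimator. The estimator need not be close to the true function, and in general it cannot be. Its output is instead an *exact* corruption of a distribution that agrees with $D$ on the statistics of interest (§3). Any argument about populations therefore applies to it directly. This transfers population guarantees to finite samples, and the same method characterises what can be decided under unknown noise (§4). Both conclusions extend beyond binary labels (§4, §5).

| Unknown corruption | Guarantee | Samples |
|---|---|---|
| Binary noise rates | Surrogate population | $m^2/(\gamma\epsilon)^2$, optimal |
| $K\times K$ transition matrix | Estimation up to population ambiguity | $K^2m^2/(\gamma\pi_0\epsilon)^2$ |
| $K\times K$ transition matrix | Surrogate population | $K^2m^4/(\gamma^2\pi_0^2\epsilon^4)$ |
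| Instance-dependent | Surrogate population | $m^4/\epsilon^4$ |

*Table 1.* Sample sizes, up to logarithms and constants, for accuracy $\epsilon$ on statistics of $m$ clean examples. Here $\gamma$ measures the invertibility of the noise, and $\pi_0$ bounds the class probabilities from below.

## 2. Background and setup

Throughout, $\epsilon,\delta,\gamma\in(0,1]$ and $N\ge2$, and $C$ is a sufficiently large absolute constant. Estimators may be randomised. They may depend on the stated parameters, but not on the clean distribution or the corruption.

### 2.1. Distributions and corruption

Fix a measurable instance space $\mathcal X$ and a set $\mathcal Y$ of $K\ge2$ labels. Let $\Delta$ be the set of probability row vectors on $\mathcal Y$. We write $D_{M,\eta}$ for the distribution with marginal $M$ and class-probability function $\eta\colon\mathcal X\to\Delta$. A row-stochastic matrix $T$ corrupts it to
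$$\mathrm{Corr}(D_{M,\eta},T)=D_{M,\eta T}.$$
Let $\mathcal T_\gamma$ be the set of $K\times K$ row-stochastic matrices with $\|vT\|_1\ge\gamma\|v\|_1$ for all $v$. Equivalently, each row of $T^{-1}$ has $\ell_1$ norm at most $1/\gamma$.

For binary labels we identify $\eta$ with its positive coordinate. Noise rates $\rho_+,\rho_-$ then give
$$\eta_{\mathrm{corr}}=\rho_-+(1-\rho_+-\rho_-)\,\eta. \tag{1}$$
If $1-\rho_+-\rho_-\ge\gamma$, the corresponding matrix lies in $\mathcal T_{\gamma/2}$.

### 2.2. Statistics of the clean distribution

A *statistic of degree $m$* is a functional $D\mapsto\mathbb E_{S\sim D^m}L(S)$, where the *kernel* $L\colon(\mathcal X\times\mathcal Y)^m\to[0,1]$ is any measurable function. Confusion matrix entries have degree one. The expected value of a bounded ranking measure on lists of $m$ items has degree $m$. So does the acceptance probability of any test on $m$ examples, and the test error of any learner trained on $m-1$.

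We fix a list $F=(F_1,\dots,F_k)$ of statistics of degree $m$, and write $\|\cdot\|$ for the maximum norm on $\mathbb R^k$. Coupling the $m$ examples gives
$$\|F(D)-F(D')\|\le m\,\mathrm{TV}(D,D'). \tag{2}$$

### 2.3. Why identifiability alone is not enough

Let $M$ be uniform on a very large finite set. Give each instance a fixed label, chosen independently to be positive with probability $1/4$, and apply noise $\rho_\pm=1/4$. Alternatively, choose the labels with probability $3/8$ and apply no noise.

In both cases the clean labels are deterministic, so the range of $\eta_{\mathrm{corr}}$ identifies the noise rates. Yet the two samples have the same law unless an instance repeats. Thus neither the range of $\eta_{\mathrm{corr}}$, nor the noise rates, nor the clean base rate can be estimated uniformly.

## 3. Surrogate populations exist

Call a finitely supported distribution $\hat D_{\mathrm{corr}}$ an *$\epsilon$-surrogate* for $(D,T)$ if there is a probability distribution $\hat D$ with
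$$\hat D_{\mathrm{corr}}=\mathrm{Corr}(\hat D,T)\quad\text{and}\quad\|F(\hat D)-F(D)\|\le\epsilon. \tag{3}$$
The equality is exact and involves the true $T$. The learner knows $\hat D_{\mathrm{corr}}$ completely, but need not know $T$ or $\hat D$. The empirical distribution is usually not a surrogate, because class-probabilities of $0$ and $1$ are compatible only with zero noise.

### 3.1. Unknown noise rates cost only a logarithm

We assume a known $c$ with $\rho_-\le c\le1-\rho_+$. When both rates are at most $1/2$, take $c=1/2$. For positive and unlabelled data in the censoring setting, take $c=0$. The following is our main result.

**Proposition 1.** *Pick any $k$ statistics $F$ of degree $m$, any $c\in[0,1]$, and*
$$N\ge C\,\frac{m^2\log(kN)}{(\gamma\epsilon\delta)^2}.$$
*There is an estimator using $N$ corrupted samples with the following property. For every binary $D$, and all rates with $\rho_-\le c\le1-\rho_+$ and $1-\rho_+-\rho_-\ge\gamma$, it returns an $\epsilon$-surrogate with probability at least $1-\delta$.*

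Nothing is assumed about $D$, $\mathcal X$ or the kernels. At fixed confidence, knowing the rates could at best replace $\log(kN)$ by $\log k$.

**Proposition 2.** *Pick any $m\ge1$, $k\ge2$, $\gamma\le1/2$ and $\epsilon\le1/256$. There are at most $k$ statistics of degree $m$ for which returning an $\epsilon$-surrogate with probability $7/8$ requires*
$$N\ge\frac{m^2\log k}{C(\gamma\epsilon)^2},$$
*even when the rates are known to be $\rho_\pm=(1-\gamma)/2$.*

### 3.2. Mutually contaminated distributions

In the framework of Scott et al. (2013), one samples from
$$P_{\mathrm{corr}}=(1-\alpha)P+\alpha Q,\qquad Q_{\mathrm{corr}}=\beta P+(1-\beta)Q.$$
The natural statistics are now $G(P,Q)=\mathbb E_{P^m\otimes Q^m}L$, with $L$ valued in $[0,1]$.

**Corollary 3.** *Pick any $k$ such statistics $G$, and suppose $1-\alpha-\beta\ge\gamma$. From $N\ge Cm^2\log(kN)/(\gamma^2\epsilon\delta)^2$ samples of each corrupted distribution, one can compute a finitely supported pair with the following property. With probability at least $1-\delta$, it is an exact mutual contamination of some $(\hat P,\hat Q)$, its parameters are within $\epsilon$ of $(\alpha,\beta)$, and $\|G(\hat P,\hat Q)-G(P,Q)\|\le\epsilon$.*

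### 3.3. How the estimator works

If $T$ were known, we could estimate $F(D)$ by an unbiased correction and then corrupt any distribution that fits the estimates. When $T$ is unknown, each candidate matrix gives its own estimates and its own model, and these models need not agree. There may also be no noisiest candidate whose model serves for all, since one can have the larger $\rho_+$ and another the larger $\rho_-$.

We reconcile the candidates through a finite game on the observed instances. By the minimax theorem, it suffices to answer each prior on the hidden labels and on $T$. After a random number of corrupted labels has been revealed, two things hold on average.

First, given $T$, the posterior law of $m$ further *clean* labels is nearly a product (Lemma 9). It is therefore described by a class-probability function. Second, the likely values of $T$ make nearly the same prediction for a further *corrupted* label, because the total information available about $T$ is small.

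This common prediction is an approximate surrogate. Clipping its extreme values makes it exact. The last step is a counterpart of the suggestion of Menon et al. (2015, §6.3) to use quantiles in place of extremes.

**Relation to existing work** Fitting a model that prescribed tests cannot tell from the truth is the theme of regularity lemmas (Trevisan et al., 2009), multicalibration (Hébert-Johnson et al., 2018) and outcome indistinguishability (Dwork et al., 2021). Those tests act on observed labels. Ours act on labels hidden behind an unknown matrix, and rewriting them in terms of observed labels can inflate them exponentially in $m$. The unbiased correction is due to Natarajan et al. (2013) and van Rooyen & Williamson (2015).

Lemma 9 is a noisy form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Eldan (2020) and El Alaoui & Montanari (2021) control covariances after Gaussian observations, whereas we need total variation for $m$ labels jointly. Blanc & Valiant (2025) used pinning to compare adaptive and oblivious contamination.

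## 4. Checkable identifiability implies learnability

We express an assumption on $D$ as $F(D)\in A$ for a closed set $A\subseteq[0,1]^k$. Such an assumption can be checked to any tolerance from clean samples. Let $A_\epsilon$ be the closed $\epsilon$-neighbourhood of $A$, and let $\Theta$ be a nonempty closed set of candidate matrices.

### 4.1. Population guarantees transfer to samples

Consider any action space and any loss $\ell(a,F(D),T)\in[0,1]$ that is $1$-Lipschitz in its second argument. Let $V_N(A)$ be the minimax expected loss from $N$ corrupted samples, over all $F(D)\in A$ and $T\in\Theta$. Let $V_\infty(A)$ be the same quantity for measurable randomised rules that receive $\mathrm{Corr}(D,T)$ itself.

**Corollary 4.** *Suppose that $N$ and every $T\in\Theta$ satisfy the conditions of Proposition 1. Then*
$$V_\infty(A)\le V_N(A)\le V_\infty(A_\epsilon)+\epsilon+\delta.$$

With $A=[0,1]^k$, a polynomial sample is as good in the minimax sense as the whole corrupted population. This covers regret for any Lipschitz function of finitely many statistics, including ranking measures beyond the AUC. The list $F$ may be built from held-out data. For example, one may run a learner on every labelling of $n$ held-out instances, as in Hopkins et al. (2024), which gives $\log k=O(n)$.

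As an illustration, suppose each class has a pure region of mass at least $\mu>\epsilon$ in a given finite family. Let $F$ list the mass of each label in each region. On a surrogate, $\hat D$ has class-probabilities within $\epsilon/\mu$ of both $0$ and $1$. The range estimator of Menon et al. (2015, Equation 17) then has error at most $\epsilon/\mu$. This gives a rate of the kind in Scott (2015) by reasoning about populations alone.

### 4.2. Estimation with any number of classes

Call $D,D'$ *confusable* if $\mathrm{Corr}(D,T)=\mathrm{Corr}(D',T')$ for some $T,T'\in\Theta$. The *ambiguity* of the target $F_1$ is
$$\omega(\epsilon)=\sup\{|F_1(D)-F_1(D')|: D,D'\text{ confusable},\ F(D),F(D')\in A_\epsilon\}.$$
This quantity involves only exact equality of corrupted distributions.

**Proposition 5.** *Pick any $K$, any $\Theta\subseteq\mathcal T_\gamma$, any $F$ and $A$, and*
$$N\ge C\,\frac{m^2(\log k+K^2\log N)}{(\gamma\pi_0\epsilon)^2}.$$
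*There is an estimator $\hat F_1$ using $N$ corrupted samples such that, with probability at least $2/3$,*
$$|\hat F_1-F_1(D)|\le\tfrac12\,\omega(\epsilon)+\epsilon.$$
*This holds for every $T\in\Theta$ and every $D$ with $F(D)\in A$ in which each class has probability at least $\pi_0$.*

No amount of data separates a confusable pair, so the factor $1/2$ cannot be reduced. The tolerance in $\omega(\epsilon)$ is also necessary. On a countable space, deterministic labelling says that the statistic $\mathbb P(X=X',Y\ne Y')$ vanishes. This identifies the base rate in §2.3, although no uniform estimator exists.

### 4.3. A characterisation of the decidable properties

Let $H_0,H_1$ be arbitrary sets of clean distributions in which each class has probability at least $\pi_0$. They are *decidable from $N$ corrupted samples* if some test outputs $b$ with probability at least $2/3$ whenever $D\in H_b$ and $T\in\Theta$.

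A *certificate of degree $m$* is a pair $F_0,F_1$ of statistics of degree $m$ with two properties:

- $F_b\ge3/4$ on $H_b$, for $b=0,1$.
- No confusable pair $D,D'$ has both $F_0(D)>1/4$ and $F_1(D')>1/4$.

The first property concerns clean samples, and the second concerns populations. Neither mentions a corrupted sample.

**Corollary 6.** *Pick any $\Theta\subseteq\mathcal T_\gamma$. If $H_0,H_1$ have a certificate of degree $m$, they are decidable from*
$$O\!\left(\frac{K^2m^2}{(\gamma\pi_0)^2}\log\frac{Km}{\gamma\pi_0}\right)$$
*corrupted samples. Conversely, if they are decidable from $N$ corrupted samples, they have a certificate of degree $O(K^2N\log(KN))$.*

Thus identifiability under a checkable condition is both sufficient and necessary. For fixed $K,\gamma,\pi_0$, the least degree of a certificate determines the sample complexity up to squaring and logarithms.

**Relation to existing work** Multiclass decontamination has been studied under joint irreducibility (Katz-Samuels et al., 2019), structural models for the classes (Zhang et al., 2026) and marginal independence (Kanamori et al., 2026), and through selective classification (de Juan et al., 2026). We know of no earlier result covering all checkable assumptions, or giving a converse. Specialised estimators can of course be cheaper than ours.

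The ambiguity $\omega$ belongs to the theory of partial identification (Manski, 2003). It resembles the modulus of Donoho & Liu (1991), but that modulus requires control of all *nearby* pairs of observed distributions. Donoho (1988) showed that one-sided inference can remain possible where estimation is not. A surrogate is one-sided in this sense: it admits the true noise rates, and may also admit rates that $D_{\mathrm{corr}}$ excludes.

## 5. Surrogates under more general corruption

### 5.1. An unknown transition matrix

With more than two classes, the range of $\eta_{\mathrm{corr}}$ lies in an unknown simplex, and clipping two endpoints no longer suffices. Surrogates still exist at polynomial cost.

**Proposition 7.** *Pick any $K$, any $F$, and*
$$N\ge C_\delta\,\frac{m^4\log(2k)\,(\log k+K^2\log N)}{\gamma^2\pi_0^2\epsilon^4},$$
*where $C_\delta$ depends only on $\delta$. Some estimator returns an $\epsilon$-surrogate with probability at least $1-\delta$, for every $T\in\mathcal T_\gamma$ and every $D$ in which each class has probability at least $\pi_0$.*

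### 5.2. Instance-dependent corruption

For each class $y$, fix a polytope $\mathcal P_y$ of distributions on a finite set of observable labels. Call a corruption *admissible* if, at each instance $x$, it replaces $y$ by a draw from some member of $\mathcal P_y$. That member may depend on $x$ in any measurable way. This includes bounded instance-dependent flip rates, partial labels, and labels missing not at random. No invertibility is assumed.

**Proposition 8.** *Pick any $F$ and $N\ge C'm^4\epsilon^{-4}\log(2km/\epsilon)$, where $C'$ depends only on $\delta$ and the polytopes. Given $N$ samples from any admissible corruption of any $D$, some estimator returns a finitely supported distribution with the following property. With probability at least $1-\delta$, it is an admissible corruption of some $\hat D$ with $\|F(\hat D)-F(D)\|\le\epsilon$.*

The upper bound of Corollary 4 carries over to the distributions covered by Propositions 7 and 8. In the latter case, the loss must not depend on the corruption.

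## 6. Conclusion

For prescribed statistics of the clean distribution, a corrupted sample can be replaced by an exactly known corrupted population. Identification arguments under checkable assumptions then give finite-sample guarantees, and every decidable property arises in this way.

The results concern sample size, and our estimator solves an exponentially large game. A general polynomial-time version would distinguish noisy parities from random labels, using the kernel that checks consistency with a parity. We do not know whether the quartic bounds of §5 are sharp, or whether the dependence on $1/\delta$ in Proposition 1 can be made logarithmic.

# Proofs

## A. Helper results

### A.1. Corrupted labels decouple clean labels

**Lemma 9.** *Let $s\ge2$, and let $Y$ be any random vector of at least $m+s$ labels. Given $Y$, draw $W_i\sim T(Y_i,\cdot)$ independently, where $T\in\mathcal T_\gamma$. Independently draw a uniform tuple $(i_1,\dots,i_m,j_1,\dots,j_s)$ of distinct coordinates, and a uniform $t\in\{0,\dots,s-1\}$.*

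*Let $\mu$ be the law of $(Y_{i_1},\dots,Y_{i_m})$ given the tuple, $t$ and $W_{j_1},\dots,W_{j_t}$. If its marginals are $\mu_1,\dots,\mu_m$, then*
$$\mathbb E\,\mathrm{TV}(\mu,\mu_1\otimes\dots\otimes\mu_m)\le\frac{2m}{s}+\frac m{2\gamma}\sqrt{\frac{K\log s}{s}}.$$

*Proof.* Form $Z_i$ from $Y_i$ by independently substituting a uniform label with probability $1/s$. Fix $a<b\le m$. For deterministic $t$, let $\mathcal F_t$ be generated by the tuple, by $Z_{i_1},\dots,Z_{i_{a-1}}$, and by $W_{j_1},\dots,W_{j_t}$. For distinct coordinates $i,j$ whose labels are not among these, put
$$u^i_y=\mathbb P(Z_i=y\mid\mathcal F_t),\qquad c_{yz}=\mathbb P(Z_i=y,Z_j=z\mid\mathcal F_t)-u^i_yu^j_z,$$
$$R_t(i,j)=\sum_{y,z}\frac{c_{yz}^2}{(u^i_y)^2}.$$

Mutual information is at most the $\chi^2$ divergence from the product of the marginals. By the inequality of arithmetic and geometric means, that divergence satisfies
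$$\sum_{y,z}\frac{c_{yz}^2}{u^i_yu^j_z}\le\frac{R_t(i,j)+R_t(j,i)}2.$$
Given the revealed coordinates and their labels, the pairs $(i_a,i_b)$, $(i_b,i_a)$ and $(i_a,j_{t+1})$ have the same uniform law. Hence
$$I(Z_{i_a};Z_{i_b}\mid\mathcal F_t)\le\mathbb E\,R_t(i_a,j_{t+1}). \tag{4}$$

We bound the right side using the potential
$$\Phi_t=\mathbb E\sum_y\log\frac1{\mathbb P(Z_{i_a}=y\mid\mathcal F_t)}.$$
Each probability here is at least $1/(Ks)$. Together with Jensen's inequality, this gives $K\log K\le\Phi_t\le K\log(Ks)$.

Let $v$ be the law of $Y_{j_{t+1}}$ given $\mathcal F_t$, and let $v_y$ be its law given also $Z_{i_a}=y$. The corresponding laws of $W_{j_{t+1}}$ are $vT$ and $v_yT$. Bayes' rule and Pinsker's inequality give
$$\Phi_{t+1}-\Phi_t=\mathbb E\sum_y\mathrm{KL}(vT\,\|\,v_yT)\ge\frac{\gamma^2}2\,\mathbb E\sum_y\|v_y-v\|_1^2.$$
The entries of $v_y-v$ sum to zero, so $\|v_y-v\|_1^2\ge2\|v_y-v\|_2^2$. Also, $c_{yz}/u^{i_a}_y=(1-1/s)(v_y-v)_z$. Therefore
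$$\Phi_{t+1}-\Phi_t\ge\gamma^2\,\mathbb E\,R_t(i_a,j_{t+1}).$$
Summing over $t$ shows that the average of (4) is at most $K\log s/(\gamma^2s)$.

By the chain rule, the expected KL divergence of the conditional law of $(Z_{i_1},\dots,Z_{i_m})$ from the product of its marginals is the sum of these averages over $a<b$. It is thus at most $m^2K\log s/(2\gamma^2s)$. Pinsker's and Jensen's inequalities give the second term of the claim. Replacing $Z$ by $Y$ changes the joint law and the product law by at most $m/s$ each. ∎

### A.2. Estimating statistics

**Lemma 10.** *(a) Let $\nu_1,\dots,\nu_n$ be i.i.d. random distributions with mean $D$, and let $\bar\nu$ be their average. Then*
$$\mathbb E\|F(\bar\nu)-F(D)\|\le\frac{m^2}n+m\sqrt{\frac{\log(2k)}n}.$$
*(b) For known $T\in\mathcal T_\gamma$, there is an estimator $f_T$ using $n\ge2$ samples of $\mathrm{Corr}(D,T)$ such that*
$$\mathbb E\|f_T-F(D)\|\le C\,\frac m\gamma\sqrt{\frac{\log(kn)}n}.$$

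*Proof.* (a) Expand $\bar\nu^m$ over $m$-tuples of indices. A tuple of distinct indices contributes $F(D)$ in expectation, and the other tuples form a fraction at most $m^2/(2n)$. By (2), changing one $\nu_i$ changes each statistic by at most $m/n$. The bounded differences inequality and the sub-Gaussian maximal inequality complete the proof.

(b) We may take each kernel $L$ to be symmetric. Define
$$\tilde L\big((x_i,w_i)_{i\le m}\big)=\sum_{y\in\mathcal Y^m}L\big((x_i,y_i)_{i\le m}\big)\prod_iT^{-1}(w_i,y_i).$$
Since $TT^{-1}=I$, integrating out a corrupted argument amounts to integrating $L$ over a clean one. So $\tilde L$ is unbiased. Its conditional mean given $h$ arguments is the $h$-fold correction of a function valued in $[0,1]$, and is bounded in absolute value by $\gamma^{-h}$.

Average $\tilde L$ over the $m$-subsets of a block of $B\ge m^2/\gamma^2$ samples. As in Hoeffding (1948), terms sharing $h\ge1$ samples have covariance equal to the variance of this conditional mean. Two random subsets share $h$ samples with probability at most $\binom mh(m/B)^h$. The variance of the average is therefore at most
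$$\sum_{h\ge1}\frac1{h!}\left(\frac{m^2}{\gamma^2B}\right)^h\le\frac{2m^2}{\gamma^2B}.$$

Take the median over $r=\lceil8\log(kn)\rceil$ blocks of size $B=\lfloor n/r\rfloor$, and clip it to $[0,1]$. By Chebyshev's and Hoeffding's inequalities, its error exceeds $\sqrt{8m^2/(\gamma^2B)}$ with probability at most $e^{-r/8}\le1/(kn)$. A union bound proves the claim. If $B<m^2/\gamma^2$, the claimed bound exceeds one and is trivial. ∎

### A.3. Approximate surrogates

For a vector-valued function $u$, write $\|u\|_M=(\mathbb E_{X\sim M}\|u(X)\|_1^2)^{1/2}$.

**Proposition 11.** *Pick any $0<\tau\le\gamma/m$ and $N\ge C(\log k+K^2\log N)/(\tau\delta)^2$. Some estimator returns a finitely supported $\hat M$ and a function $q\colon\mathcal X\to\Delta$ with the following property. For every $D$ and $T\in\mathcal T_\gamma$, with probability at least $1-\delta$ there is a function $p\colon\mathcal X\to\Delta$ with*
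$$\|F(D_{\hat M,p})-F(D)\|\le\frac{m\tau}\gamma\quad\text{and}\quad\|pT-q\|_{\hat M}\le\tau. \tag{5}$$

*Proof.* Put $\lambda=\gamma/m$ and $r=\sqrt{(\log k+K^2\log N)/N}$. The hypothesis ensures that $N$ is large and that $m,K\le\sqrt N$. By Markov's inequality it suffices to prove $\mathbb E\,\Xi=O(r)$, where
$$\Xi=\min_p\left\{\lambda\|F(D_{\hat M,p})-F(D)\|+\|pT-q\|_{\hat M}\right\}\in[0,3].$$

*Step 1: finitely many matrices.* Choose a finite $\mathcal N\subseteq\mathcal T_\gamma$ that approximates every member of $\mathcal T_\gamma$ to within $N^{-2}$ in the $\ell_1$ norm of each row. We can arrange $\log|\mathcal N|=O(K^2\log N)$. Replacing $T$ by its approximant changes the law of the sample by at most $1/N$ in total variation, and changes $\Xi$ by at most $N^{-2}$. We may therefore assume $T\in\mathcal N$.

*Step 2: a finite game.* Let $n=\lfloor N/3\rfloor$. Use $n$ samples to compute $f_T$ from Lemma 10(b) for every $T\in\mathcal N$. Fix these values and the instances $x_1,\dots,x_{2n}$ of the next $2n$ samples.

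For an index set $U$ and vectors $p_i\in\Delta$, let $D[U,p]$ be the law of $(x_i,y)$ with $i$ uniform on $U$ and $y\sim p_i$. A label vector is treated as a vector of point masses. Put $\|u\|_U^2=|U|^{-1}\sum_{i\in U}\|u_i\|_1^2$.

An adversary chooses $(y,T)\in\mathcal Y^{2n}\times\mathcal N$, and labels $w_i\sim T(y_i,\cdot)$ are drawn independently. A uniform permutation $\sigma$ splits the indices into a set $U$ of size $n$ and a sequence $j_1,\dots,j_n$. An independent $t$ is uniform on $\{0,\dots,n-1\}$. The learner sees $(\sigma,t,w)$ and chooses $q\in\Delta^U$. It pays
$$\min_p\left\{\lambda\|F(D[U,p])-f_T\|+\|pT-q\|_U\right\}-\lambda\|F(D[U,y])-f_T\|. \tag{6}$$

*Step 3: a response to each prior.* Let $(Y,T)$ have any prior, and let $\mathcal O=(\sigma,t,W_{j_1},\dots,W_{j_t})$. For $i\in U$, define
$$q_i=\mathbb P(W_i=\cdot\mid\mathcal O),\qquad p_i=\mathbb P(Y_i=\cdot\mid\mathcal O,T).$$
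The learner plays $q$, and we use $p$ to bound the minimum in (6).

The law of $W_i$ given $(\mathcal O,T)$ is $p_iT$. Given $j_1,\dots,j_t$, a uniform element of $U$ has the same law as $j_{t+1}$. Pinsker's inequality and the chain rule therefore give
$$\mathbb E\|pT-q\|_U^2\le\frac2n\sum_{h=0}^{n-1}I(T;W_{j_{h+1}}\mid\sigma,W_{j_1},\dots,W_{j_h})\le\frac{2\log|\mathcal N|}n. \tag{7}$$

For a tuple $J$ of $m$ distinct elements of $U$, let $\mu_J$ be the law of $Y_J$ given $(\mathcal O,T)$. Both $F(D[U,p])$ and $F(D[U,Y])$ are averages over $m$-tuples from $U$. Discarding tuples with repeated indices changes each by at most $m^2/(2n)$. All kernels take values in $[0,1]$, so
$$\left\|F(D[U,p])-\mathbb E\big[F(D[U,Y])\mid\mathcal O,T\big]\right\|\le\frac{m^2}n+\operatorname*{avg}_J\mathrm{TV}\Big(\mu_J,\bigotimes_{i\in J}p_i\Big). \tag{8}$$
Apply Lemma 9 conditionally on $T$, with $s=n$. It shows that the right side has expectation $O(r/\lambda)$.

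Since $f_T$ is determined by $T$, Jensen's inequality now yields
$$\mathbb E\|F(D[U,p])-f_T\|\le\mathbb E\|F(D[U,Y])-f_T\|+O(r/\lambda).$$
Together with (7), this bounds the expected payment by $O(r)$, uniformly over priors.

*Step 4: a single strategy.* The adversary has finitely many pure strategies. By the minimax theorem, some finite mixture of learner strategies has expected payment $O(r)$ against every $(y,T)$. The payment is continuous in $q$, so after enlarging the constant we may take all weights and outputs to be rational. Choose the first such mixture in a fixed enumeration. This choice is measurable in the instances and the values $f_T$.

Run this strategy on the observed labels. Conditionally on the first $n$ samples and on the remaining instances and clean labels, they have the law specified in the game. The triangle inequality gives
$$\begin{aligned}&\mathbb E\min_p\left\{\lambda\|F(D[U,p])-F(D)\|+\|pT-q\|_U\right\}\\&\qquad\le O(r)+\lambda\,\mathbb E\|F(D[U,Y])-F(D)\|+2\lambda\,\mathbb E\|f_T-F(D)\|.\end{aligned}$$
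Here $D[U,Y]$ is the empirical distribution of $n$ clean samples. Lemma 10 bounds both remaining terms by $O(r)$.

Finally, let $\hat M$ be the empirical marginal on $U$, and average $p$ and $q$ over repeated instances. This leaves $D[U,p]$ unchanged and, by convexity, does not increase $\|pT-q\|_U$. ∎

### A.4. From approximate to exact corruption

**Lemma 12.** *Let $T\in\mathcal T_\gamma$ and $p,q,v\in\Delta$. Suppose that $\|pT-q\|_1\le\gamma e$ and that all entries of $vT^{-1}$ are at least $\pi>0$. Put $\theta=\min\{1,e/\pi\}$. Then*
$$\bar p=\big((1-\theta)q+\theta v\big)T^{-1}$$
*lies in $\Delta$, and $\|\bar p-p\|_1\le3e/\pi$.*

*Proof.* The rows of $T^{-1}$ sum to one, so the entries of $\bar p$ sum to one and $vT^{-1}\in\Delta$. Also, $\|qT^{-1}-p\|_1\le e$. Each entry of $\bar p$ is therefore at least $-(1-\theta)e+\theta\pi\ge0$. Finally, $\|\bar p-p\|_1\le e+2\theta\le3e/\pi$. ∎

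## B. Proofs of the main results

### B.1. Surrogate populations exist

*Proof of Proposition 1.* Apply Proposition 11 to $\mathcal T_{\gamma/2}$ with $\tau=\gamma\epsilon/(5m)$. Regard $p$ and $q$ as scalars, and take all expectations below over $\hat M$. Define
$$a=\max\{z\in[0,c]:\mathbb E(z-q)_+\le\tau\},\qquad b=\min\{z\in[c,1]:\mathbb E(q-z)_+\le\tau\}.$$
Let $\hat\eta_{\mathrm{corr}}$ be $q$ clipped to $[a,b]$, and return $D_{\hat M,\hat\eta_{\mathrm{corr}}}$. By construction, $\mathbb E|\hat\eta_{\mathrm{corr}}-q|\le2\tau$.

Suppose (5) holds, and let $p_{\mathrm{corr}}$ be the image of $p$ under (1). It takes values in $[\rho_-,1-\rho_+]$, and $\mathbb E|p_{\mathrm{corr}}-q|\le\tau$. So $\rho_-$ is feasible in the definition of $a$, and $1-\rho_+$ is feasible in the definition of $b$. Hence
$$\rho_-\le a\le b\le1-\rho_+.$$
It follows that $\hat\eta=(\hat\eta_{\mathrm{corr}}-\rho_-)/(1-\rho_+-\rho_-)$ takes values in $[0,1]$. The output is exactly the corruption of $\hat D=D_{\hat M,\hat\eta}$.

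Moreover, $\mathbb E|\hat\eta-p|\le3\tau/\gamma$. By (2) and (5),
$$\|F(\hat D)-F(D)\|\le\frac{3m\tau}\gamma+\frac{2m\tau}\gamma=\epsilon.\qquad∎$$

*Proof of Proposition 2.* Let $d=\lfloor\log_2k\rfloor$ and $\xi=128\epsilon/m$. Let $M$ be uniform on $\{1,\dots,d\}\times\{0,1\}$. For $s\in\{0,1\}^d$, define $D_s$ by $\eta(j,z)=\xi\,\mathbf 1[z=s_j]$.

For $h\in\{0,1\}^d$, let $F_h$ be the probability that $m$ examples contain a positive at some $(j,1-h_j)$. If $h$ and $s$ differ in a fraction $u$ of their coordinates, then
$$F_h(D_s)=1-(1-\xi u/2)^m\ge1-e^{-64\epsilon u},$$
while $F_s(D_s)=0$.

Given a surrogate and the known rates, recover $\hat D$ and choose $h$ to minimise $F_h(\hat D)$. Then $F_h(D_s)\le2\epsilon$. This gives $64\epsilon u\le-\log(1-2\epsilon)\le4\epsilon$, so $u\le1/16$. Allowing for failure, $\mathbb Eu\le3/16$ for every $s$.

All corrupted class-probabilities lie in $[1/4,3/4]$. Changing one bit of $s$ therefore changes the law of the sample by at most $16N\gamma^2\xi^2/(3d)$ in KL divergence. If this is at most $1/2$, the total variation is at most $1/2$. For uniform $s$, each bit is then misestimated with probability at least $1/4$, a contradiction. Thus $N>3d/(32\gamma^2\xi^2)$. ∎

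*Proof of Corollary 3.* Use a fair coin as the observed label, and draw from $P_{\mathrm{corr}}$ or $Q_{\mathrm{corr}}$ accordingly. Let the clean label record whether the draw came from $P$ or $Q$. This is class-conditional noise with
$$\pi=\frac{1-\alpha+\beta}2\in\Big[\frac\gamma2,1-\frac\gamma2\Big],\qquad\rho_+=\frac\beta{2\pi},\qquad\rho_-=\frac\alpha{2(1-\pi)}.$$
Both rates are at most $1/2$, and
$$1-\rho_+-\rho_-=\frac{1-\alpha-\beta}{4\pi(1-\pi)}\ge\gamma.$$

Let $F_0$ be the probability that $\lceil24m/\gamma\rceil$ examples include at least $m$ of each class. Chernoff's bound gives $F_0(D)\ge1-2e^{-3/2}\ge1/2$. Each product $F_0G_i$ is a statistic of the same degree: apply the kernel of $G_i$ to the first $m$ examples of each class, and return zero if there are too few.

Apply Proposition 1 to $F_0$, these products and the base rate, with accuracy $\epsilon/4$ and $c=1/2$. Return the two class-conditionals of the surrogate. On success $F_0(\hat D)>0$, so $\hat D$ has class-conditionals $\hat P,\hat Q$. Writing hats for values at $\hat D$,
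$$F_0\,|\hat G_i-G_i|\le|\hat F_0\hat G_i-F_0G_i|+|\hat F_0-F_0|\le\epsilon/2.$$
Hence $|\hat G_i-G_i|\le\epsilon$.

By Bayes' rule, the output is a mutual contamination of $(\hat P,\hat Q)$ with $\hat\alpha\,\hat\pi_{\mathrm{corr}}=(1-\hat\pi)\rho_-$, where $\hat\pi_{\mathrm{corr}}$ is the base rate of the surrogate. Both $|\hat\pi-\pi|$ and $|\hat\pi_{\mathrm{corr}}-1/2|$ are at most $\epsilon/4$. Comparing with $\alpha/2=(1-\pi)\rho_-$ gives $|\hat\alpha-\alpha|\le\epsilon$. The argument for $\beta$ is symmetric. ∎

### B.2. Checkable identifiability implies learnability

*Proof of Corollary 4.* A rule that knows the corrupted distribution can draw $N$ samples from it. This gives the first inequality.

For the second, apply a population rule for $A_\epsilon$ to the output of Proposition 1. When (3) holds, its input is $\mathrm{Corr}(\hat D,T)$ with $F(\hat D)\in A_\epsilon$, so its guarantee applies to $\ell(a,F(\hat D),T)$. Replacing $F(\hat D)$ by $F(D)$ adds at most $\epsilon$. The failure event adds at most $\delta$. ∎

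*Proof of Proposition 5.* Apply Proposition 11 to $F$ together with the $K$ class probabilities, taking $\delta=1/3$ and $\tau=\gamma\pi_0\epsilon/(24m)$. Call a pair $(T,p)$ with $T\in\Theta$ *plausible* if
$$\|pT-q\|_{\hat M}\le\tau,\qquad F(D_{\hat M,p})\in A_{\epsilon/2},$$
and every entry of $\mathbb E_{\hat M}p$ is at least $\pi_0/2$. Return the midpoint of the range of $F_1(D_{\hat M,p})$ over plausible pairs, or zero if there are none.

When (5) holds, some plausible value is within $\epsilon/2$ of $F_1(D)$. It remains to show that the range has length at most $\omega(\epsilon)+\epsilon$.

Take plausible pairs $(T,p)$ and $(T',p')$, and put $v=\mathbb E_{\hat M}q$. All entries of $vT^{-1}$ and $vT'^{-1}$ are at least $\pi_0/2-\tau/\gamma\ge\pi_0/4$. At each $x$, apply Lemma 12 to both pairs with $\pi=\pi_0/4$ and the common value
$$e(x)=\frac{\|p(x)T-q(x)\|_1+\|p'(x)T'-q(x)\|_1}\gamma.$$
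The resulting functions satisfy $\bar pT=\bar p'T'$. Hence $D_{\hat M,\bar p}$ and $D_{\hat M,\bar p'}$ are confusable.

Since $\mathbb E_{\hat M}e\le2\tau/\gamma$, each repair changes its distribution by at most $12\tau/(\gamma\pi_0)$ in total variation. By (2), it changes $F$ by at most $\epsilon/2$. Both repaired distributions thus have statistics in $A_\epsilon$, and the original values of $F_1$ differ by at most $\omega(\epsilon)+\epsilon$. ∎

*Proof of Corollary 6.* Given a certificate, take $A=\{u:\max(u_0,u_1)\ge3/4\}$ and $\epsilon=1/25$. Every distribution is confusable with itself, so $F_0>1/4$ implies $F_1\le1/4$.

If two confusable distributions have statistics in $A_\epsilon$, their values of $F_1$ either both lie in $[0,1/4]$ or both lie in $[3/4-\epsilon,1]$. Hence $\omega(\epsilon)\le1/4+\epsilon$. Proposition 5 estimates $F_1$ with error below $1/4$, and thresholding at $1/2$ decides between $H_0$ and $H_1$.

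Conversely, fix a test that uses $N$ corrupted samples. For a clean sample $S$ of size $N$, let $g_T(S)$ be the probability that the test outputs $1$ after $S$ is corrupted by $T$. Put $a(D,T)=\mathbb E_{S\sim D^N}g_T(S)$. This depends on $(D,T)$ only through $\mathrm{Corr}(D,T)$.

The map $T\mapsto g_T(S)$ is $N$-Lipschitz for the largest row $\ell_1$ norm. Let $\bar g_T$ be its average over $O(K^2\log(KN))$ independent clean blocks. Hoeffding's inequality on a net shows that, for every $D$,
$$\sup_{T\in\Theta}|\bar g_T-a(D,T)|\le1/20\quad\text{with probability at least }3/4. \tag{9}$$
Define
$$F_0(D)=\mathbb P\Big(\sup_{T\in\Theta}\bar g_T\le2/5\Big),\qquad F_1(D)=\mathbb P\Big(\inf_{T\in\Theta}\bar g_T\ge3/5\Big).$$
By (9), $F_b\ge3/4$ on $H_b$.

If $F_0(D)>1/4$, its defining event intersects the event in (9), so $a(D,T)\le9/20$ for every $T\in\Theta$. Likewise, $F_1(D')>1/4$ forces $a(D',T')\ge11/20$ for every $T'\in\Theta$. Such distributions cannot be confusable. ∎

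### B.3. More general corruption

*Proof of Proposition 7.* Put
$$R=\left\lceil\frac{Cm^2\log(2k)}{(\epsilon\delta)^2}\right\rceil,\qquad e=\frac{\epsilon\pi_0}{9m},\qquad\tau=\gamma e\sqrt{\frac\delta{3R}}.$$
Apply Proposition 11 to $F$ and the class probabilities, with failure probability $\delta/3$. The stated sample size suffices. Suppose (5) holds, fix a function $p$ satisfying it, and put $v=\mathbb E_{\hat M}q$. All entries of $vT^{-1}$ are at least $\pi_0-(m+1)\tau/\gamma\ge\pi_0/2$.

Draw $R$ points independently from $\hat M$, and let $M'$ be their empirical distribution. By Markov's inequality, each of the following holds with probability at least $1-\delta/3$:
$$\|F(D_{M',p})-F(D_{\hat M,p})\|\le\epsilon/3,\qquad\max_{x\in\operatorname{supp}M'}\|p(x)T-q(x)\|_1\le\gamma e.$$
The first uses Lemma 10(a). The second uses the fact that the $R$ squared errors have expected sum at most $R\tau^2$.

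Return $D_{M',(1-\theta)q+\theta v}$ with $\theta=2e/\pi_0$. This does not depend on $T$ or $p$. By Lemma 12, it is the corruption by $T$ of some $D_{M',\bar p}$ with $\|\bar p-p\|_1\le6e/\pi_0$ on the support. By (2), the repair changes $F$ by at most $\epsilon/3$. The total error is at most $\epsilon/9+\epsilon/3+\epsilon/3\le\epsilon$. ∎

*Proof of Proposition 8.* Using a fixed triangulation, write each member of $\mathcal P_y$ measurably as a mixture of vertices. Extend the clean label to the pair consisting of $y$ and a vertex drawn from this mixture. The corruption becomes a single known matrix $T$, which need not be square or invertible. Conversely, every distribution of extended labels describes an admissible corruption. The statistics ignore the added coordinate. Below, constants may depend on the polytopes.

Hoffman's theorem (1952) gives a finite $H$ with the following property. If $p$ is a probability vector and $q$ is in the convex hull of the rows of $T$, some probability vector $\bar p$ satisfies
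$$\bar pT=q\quad\text{and}\quad\|\bar p-p\|_1\le H\|pT-q\|_1.$$

We adapt the game of Proposition 11 to $2n+2s$ samples, where $n\ge s\ge m^2+1$. A uniform permutation $\sigma$ splits the indices into sequences $U,V$ of length $n$ and $V',V''$ of length $s$. Independent integers $t<n$ and $t'<s$ are uniform. Let $V_t$ and $V'_{t'}$ be the corresponding prefixes. The learner chooses each $q_i$ in the convex hull of the rows of $T$. With $f=F(D[V'',y])$, it pays
$$\min_p\left\{\|F(D[U,p])-f\|+mH\|pT-q\|_U\right\}-\|F(D[U,y])-f\|.$$

Given a prior on the extended labels, let $q_i$ be the law of $W_i$ given $\mathcal O=(\sigma,t,t',W_{V_t})$. Let $p_i$ be the law of $Y_i$ given $\mathcal O$ and the hidden labels $\Gamma=(Y_{V'_{t'}},Y_{V''})$. Conditionally on $(\sigma,t')$, the entropy of $\Gamma$ is $O(s)$. The argument for (7), with $\Gamma$ in place of the unknown matrix, gives $\mathbb E\|pT-q\|_U^2=O(s/n)$.

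Next, condition on $V,V'',t,W_{V_t},Y_{V''}$. The remaining indices are split uniformly into $U$ and $V'$. Lemma 9 with the identity matrix bounds the expectation of the analogue of (8) by $O(m\sqrt{\log s/s})$. Since $f$ is determined by $(\mathcal O,\Gamma)$, the Jensen and minimax steps apply unchanged.

On the actual sample, Lemma 10(a) controls both $f$ and $F(D[U,Y])$. We obtain
$$\mathbb E\min_p\left\{\|F(D[U,p])-F(D)\|+mH\|pT-q\|_U\right\}=O\!\left(m\sqrt{\frac{\log(ks)}s}+m\sqrt{\frac sn}\right).$$
Take $s=\lceil C_1m^2\epsilon^{-2}\log(2km/\epsilon)\rceil$ and $n=\lceil C_1m^2s/\epsilon^2\rceil$. For $C_1$ large enough in terms of $\delta$ and the polytopes, the minimum is at most $\epsilon$ with probability at least $1-\delta$.

Return $D[U,q]$. Apply Hoffman's bound at each index to a minimiser $p$. This gives $\bar pT=q$, so the output is an admissible corruption of $D[U,\bar p]$ with the added coordinate dropped. By (2), $\|F(D[U,\bar p])-F(D)\|\le\epsilon$. ∎
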